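# Optimal On-Line Learning of Arbitrary Unlearnable Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple perceptron is trained on-line on $N$-dimensional Gaussian inputs whose labels come from an arbitrary rule. We determine exactly which residual error can be guaranteed from $O(N)$ examples, as a function of the best possible error. A modulated Hebbian algorithm which knows nothing about the rule attains the optimal guarantee at every noise level. No learner keeping $o(N^2)$ bits between examples has a better guarantee, whatever its architecture or computing power. In particular, the optimal ratio of the residual error to the best possible error is $1/[4H(\sqrt{2\ln 2})]\simeq2.092$, where $H$ is the Gaussian tail. The rule which forces this ratio is the reversed-wedge perceptron at its critical width. For weak noise the optimal ratio still exceeds two, whereas an efficient off-line algorithm with $O(N)$ examples stays below two.

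## I. INTRODUCTION

An on-line student looks at each example once and then discards it. When the student has the same structure as the teacher, this economy may slow learning down, but a simple perceptron still reaches zero error. When the rule is unlearnable, some error remains however many examples are given. The basic question is then how much of this residual error is due to the architecture of the student and how much to the on-line mode of training.

Inoue and Nishimori [1], continuing their work with Kabashima [2], examined this question for the reversed-wedge teacher $T_a(v)={\rm sign}[v(a-v)(a+v)]$. They found that the AdaTron algorithm, the fastest of three classical algorithms on a learnable rule, can leave the largest residual error. They asked for a strategy which comes as close as possible to the best error without knowing the parameter of the teacher. The width $a_{\rm c1}=\sqrt{2\ln2}$, at which the Hebbian signal vanishes, plays a special role in their analysis.

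For arbitrary rules the same problem has since been studied as agnostic learning of halfspaces. Let $\epsilon_{\rm opt}$ be the best possible error of a perceptron.

- The Hebbian algorithm has error $O(\epsilon_{\rm opt}\sqrt{\ln(1/\epsilon_{\rm opt})})$ in the threshold-free case [3].
- The error $O(\epsilon_{\rm opt})$ was reached by localization [4,5], and later by on-line gradient descent with a nearly linear number of examples [6]. The constant factors in these results are unspecified.
- A factor $1+\mu$ is attainable with resources $N^{{\rm poly}(1/\mu)}$ [7,8], recently improved to $N^{O(1/\mu^2)}$ [9].

On the negative side there are lower bounds for statistical query algorithms [10,11]. The characterization of Diakonikolas, Iakovidis, Kane and Zarifis [11] is the closest to our work. It determines the attainable error up to an unspecified multiple of the noise level. We know of no published determination of the optimal factor for a linear number of examples.

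In the present paper we solve the on-line problem exactly. For each target error $\tau$ we compute a critical noise level. Below it, a modulated Hebbian algorithm reaches $\tau$ on every rule. Above it, there are rules on which no learner with $o(N^2)$ bits of memory does so. No hardness assumption is used. It follows that the optimal factor is

$$C=\frac1{4H(\sqrt{2\ln2})}\simeq2.092 .$$

The extremal rule is $T_{a_{\rm c1}}$. In this sense the example of Refs. [1,2] is the hardest of all unlearnable rules.

Several ideas come from earlier work. Optimizing the modulation of a Hebbian update for a known teacher is due to Kinouchi and Caticha [12]. The duality between $L^1$ approximation and rules with vanishing moments is used in Ref. [10], and conditioning on directions already learned in Ref. [11]. Our memory bound uses high moments and successive orthogonalization, in the manner of Raz [13] and of Sharan, Sidford and Valiant [14]. The related memory bounds of Refs. [15,16] require a vanishing signal, or at least three matching moments, and do not cover the rules needed here.

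Section II defines the model and the critical noise level. Section III treats the dynamics for a general modulation. In Sec. IV we optimize the modulation and identify the worst rule. Section V gives the parameter-free algorithm. Section VI proves that it cannot be improved on-line, and that it can be improved off-line. Section VII concludes.

## II. THE MODEL SYSTEM

The input ${\bf x}$ is a standard Gaussian vector in $\mathbb R^N$, $N\ge2$. A *rule* is any conditional distribution of a label $y=\pm1$ given ${\bf x}$. Examples are independent, and $\langle\cdots\rangle$ is the average over one example. We write $\varphi$ for the standard Gaussian density and $H(a)=\int_a^\infty\varphi$.

A perceptron is a function $S_{{\bf J},b}({\bf x})={\rm sign}({\bf J}\cdot{\bf x}+b)$ with $|{\bf J}|=1$. The generalization error of a classifier $f$ is $\epsilon_{\rm g}(f)=\Pr[f({\bf x})\ne y]$. We put

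$$\epsilon_b=\min_{\bf J}\epsilon_{\rm g}(S_{{\bf J},b}),\qquad \epsilon_{\rm opt}=\inf_b\epsilon_b,\qquad \epsilon^*({\bf J})=\inf_{\pm,\,b}\epsilon_{\rm g}(S_{\pm{\bf J},b}).$$

Thus $\epsilon_0$ is the best possible value of Ref. [1], and $\epsilon^*({\bf J})$ is the best error along the axis ${\bf J}$.

When ${\bf J}$ is rotated through an angle $\theta$, the output changes $e^{-b^2/2}\theta/\pi$ times on average. If $\theta$ is the angle between ${\bf J}$ and ${\bf J}'$, we therefore have

$$\Pr[S_{{\bf J},b}\ne S_{{\bf J}',b'}]\le\frac\theta\pi+|H(b)-H(b')|,\qquad \frac\theta\pi\le\frac{|{\bf J}-{\bf J}'|}2 .\tag{1}$$

An *on-line learner with $M$ bits* has at most $2^M$ states. It reads $p=\alpha N$ examples in turn. Its new state is an arbitrary measurable function of the old state, the example, the time and a random seed. Its final state and the seed determine a classifier, which need not be a perceptron.

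We next define the function which will turn out to be the critical noise level. Let $u,z$ be independent standard Gaussian variables, and let $h_s(z)={\rm sign}(z+s)$. For $c\ge0$ put

$$d_c(s)=\min_{|\mu|\le c,\ \beta\in\mathbb R}\langle|h_s(z)-\mu-\beta z|\rangle_z .\tag{2}$$

For $|R|<1$ and $0\le\tau\le1/2$ put

$$s(u)=\frac{Ru+b}{\sqrt{1-R^2}},\qquad W_{R,b}(c)=\frac12\big\langle d_c(s(u))+c-1\big\rangle_u ,\tag{3}$$

$$\nu_*(b,\tau)=\inf_{|R|<1}\ \max_{0\le c\le1}\ [\,c\tau-W_{R,b}(c)\,].\tag{4}$$

The function $d_c(s)$ is even in $s$ and 1-Lipschitz in $c$. The average in Eq. (2) is at least $|\langle h_s\rangle_z-\mu|$. Comparing this bound with the choice $\beta=0$ shows that $d_c=d_1$ for $c\ge1$, and that

$$|d_c(s)+c-1|\le2H(|s|)\qquad(c\le1).\tag{5}$$

The function $\nu_*$ is nondecreasing and 1-Lipschitz in $\tau$, and

$$\nu_*(b,\tau)\le\tau,\qquad|\nu_*(b,\tau)-\nu_*(b',\tau)|\le|H(b)-H(b')| .\tag{6}$$

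The first inequality follows from Eq. (5) on letting $R\to1$. The second follows from $|d_c(s)-d_c(s')|\le\langle|h_s-h_{s'}|\rangle_z$.

## III. LEARNING DYNAMICS

We use a Hebbian update with learning rate $g$ and a modulation function $f_t$ satisfying $|f_t|\le2$:

$${\bf J}_{t+1}=\frac{{\bf J}_t+\boldsymbol\zeta_t}{|{\bf J}_t+\boldsymbol\zeta_t|},\qquad\boldsymbol\zeta_t=\frac gN\,y\,f_t(u)\,({\bf x}-u{\bf J}_t),\qquad u={\bf J}_t\cdot{\bf x}.\tag{7}$$

Its drift is ${\bf G}_t=\langle yf_t(u)({\bf x}-u{\bf J}_t)\rangle$, and $|{\bf G}_t|\le2$. For an arbitrary rule there are no closed equations for order parameters. The next two lemmas take their place.

**Lemma 1.** *Write ${\bf J}_t={\bf J}_0+(g/N)\sum_{i<t}{\bf G}_i+{\bf E}_t$. Then*
$$\mathbb E\max_{t\le\alpha N}|{\bf E}_t|\le4g\sqrt\alpha+2g^2\alpha .$$

*Proof.* We have $\sum_t\mathbb E|\boldsymbol\zeta_t|^2\le4g^2\alpha$. The vectors $\boldsymbol\zeta_t-(g/N){\bf G}_t$ are martingale differences, and Doob's $L^2$ inequality gives the first term. Since $\boldsymbol\zeta_t\perp{\bf J}_t$, normalization moves the vector by at most $|\boldsymbol\zeta_t|^2/2$. This gives the second term. ∎

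Now compare ${\bf J}$ with a unit vector ${\bf B}=R{\bf J}+\sqrt{1-R^2}\,{\bf e}$, where ${\bf e}\perp{\bf J}$ is a unit vector and $|R|<1$. With $u={\bf J}\cdot{\bf x}$, $z={\bf e}\cdot{\bf x}$ and $s=s(u)$, we have $S_{{\bf B},b}=h_s(z)$.

**Lemma 2.** *Let $P_s(z)$ be polynomials of bounded degree whose coefficients are bounded and measurable in $s$. Suppose that $\mu(s)=\langle P_s\rangle_z$ is nondecreasing and $|\mu(s)|\le c$. Then, for every rule,*

$$\big\langle y\,[P_s(z)-\mu(s)]\big\rangle\ \ge\ 2c\,\epsilon^*({\bf J})-2\epsilon_{\rm g}(S_{{\bf B},b})-\big\langle|h_s-P_s|+c-1\big\rangle .\tag{8}$$

*Proof.* Since $|y|=1$,
$$1-2\epsilon_{\rm g}(S_{{\bf B},b})=\langle yh_s\rangle\le\langle|h_s-P_s|\rangle+\langle y\mu(s)\rangle+\langle y[P_s-\mu(s)]\rangle .$$
It remains to show that $\langle y\mu(s)\rangle\le c[1-2\epsilon^*({\bf J})]$, which is trivial for $c=0$. For $c>0$, the function $\mu(s(u))/c$ is the average of ${\rm sign}[\mu(s(u))/c-U]$ over $U$ uniform on $[-1,1]$. By monotonicity, almost every one of these functions is a constant or a perceptron along $\pm{\bf J}$. Its correlation with $y$ is thus at most $1-2\epsilon^*({\bf J})$. ∎

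If $P_s=\mu(s)+\beta(s)z$ and the modulation is $\beta(s(u))$, the left side of Eq. (8) is the component of the drift along ${\bf e}$. So a student whose error is too large is pushed toward ${\bf B}$, whatever the rule may be.

## IV. OPTIMIZATION

### A. The optimal modulation

The linear function which makes Eq. (8) strongest is the minimizer in Eq. (2). We must check that its mean is monotone in $s$.

Fix $s$ and $|\mu|<1$. The average in Eq. (2) is convex in $\beta$ and diverges as $|\beta|\to\infty$. Its derivative is $-\langle Tz\rangle_z$, where
$$T(z)={\rm sign}[h_s(z)-\mu-\beta z].$$
At $\beta=0$ the derivative is $-2\varphi(s)$, so the minimum has $\beta>0$.

Put $a_\pm=(1\mp\mu)/\beta$. Then $T=h_s$ on $(-a_-,a_+)$, and $T=-{\rm sign}\,z$ outside this interval. If $-s$ were outside the interval, $T$ would be a decreasing step function and $\langle Tz\rangle_z$ would be negative. Hence, at the minimum, $T$ is an asymmetric reversed wedge with sign changes at $-a_-$, $-s$ and $a_+$. The condition $\langle Tz\rangle_z=0$ reads

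$$\varphi(a_+)+\varphi(a_-)=\varphi(s).\tag{9}$$

The left side increases with $\beta$ from $0$ to $2\varphi(0)$, with positive derivative. Thus Eq. (9) defines a smooth function $\beta(s,\mu)$. It also implies $a_\pm>|s|$ and $\max(a_+,a_-)\ge a_{\rm c1}>1$, so that $\beta=2/(a_++a_-)<2$.

Let $D(s,\mu)$ be the minimum over $\beta$. The mean of the wedge is

$$m=\langle T\rangle_z=1-2H(s)+2H(a_-)-2H(a_+),\tag{10}$$

and stationarity in $\beta$ gives

$$\partial_\mu D=-m,\qquad\partial_sD=2\varphi(s)(\beta s-\mu).\tag{11}$$

**Lemma 3.** *For $0\le c<1$ the minimizer $(\mu_c(s),\beta_c(s))$ in Eq. (2) is unique and continuous in $s$. The function $\mu_c$ is odd and nondecreasing, and $0<\beta_c<2$. The corresponding wedge satisfies*

$$\langle Tz\rangle_z=0,\qquad d_c(s)=\langle Th_s\rangle_z-c|m| .\tag{12}$$

*Proof.* Increase $\mu$ at fixed $s$. The ratio $a_-/a_+$ grows, so Eq. (9) forces $a_-$ to increase and $a_+$ to decrease. Hence $m$ decreases strictly, and $D$ is strictly convex in $\mu$. This gives uniqueness and continuity, and oddness follows by reflection.

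Differentiating Eqs. (9) and (10) at fixed $\mu$, we find
$$\partial_sm=2\varphi(s)\left[1+s\,\frac{a_+\varphi(a_+)-a_-\varphi(a_-)}{a_+^2\varphi(a_+)+a_-^2\varphi(a_-)}\right].$$
This is positive because $a_\pm>|s|$. So $\partial_\mu D$ decreases with $s$, and $\mu_c$ is nondecreasing.

Finally, $d_c=\langle T(h_s-\mu-\beta z)\rangle_z=\langle Th_s\rangle_z-\mu m$. Optimality of $\mu$ in $[-c,c]$ gives $\mu m=c|m|$. ∎

At $s=0$ we have $\mu_c=0$, and Eq. (9) becomes $2e^{-a^2/2}=1$. The wedge is then exactly $T_{a_{\rm c1}}$, and for every $c$

$$d_c(0)=1-c_*,\qquad c_*\equiv4H(a_{\rm c1})=1/C=0.47806\ldots\tag{13}$$

### B. Concealed rules

The wedges also describe the rules which stop learning. Call a function $T(u,z)\in[-1,1]$ *concealed* if $\langle T(u,z)z\rangle_z=0$ for almost every $u$. We regard $T$ as the conditional mean of the label. With $m(u)=\langle T\rangle_z$ and given $R,b$, put

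$$\nu(T)=\frac{1-\langle Th_{s(u)}\rangle}2,\qquad\tau(T)=\frac{1-\langle|m(u)|\rangle}2 .$$

Here $\nu(T)$ is the error of $S_{{\bf B},b}$, and $\tau(T)$ is the smallest error of a classifier which sees only $u$.

For concealed $T$ and $|\mu|\le c$,

$$\langle Th_s\rangle_z-c|m|\le\langle T(h_s-\mu-\beta z)\rangle_z\le\langle|h_s-\mu-\beta z|\rangle_z .\tag{14}$$

Minimizing the right side and averaging over $u$ gives

$$c\,\tau(T)-\nu(T)\le W_{R,b}(c).\tag{15}$$

For $c<1$, let $T^{(c)}$ be the concealed rule which uses the wedge of Lemma 3 at each $s(u)$. By Eq. (12) it gives equality in Eq. (15).

**Lemma 4.** *The level $\nu_*(b,\tau)$ is the infimum of $\nu(T)$ over all $|R|<1$ and all concealed $T$ with $\tau(T)\ge\tau$.*

*Proof.* Fix $R$ and $c\ge0$. Consider the convex set of functions $\mu(u)+\beta(u)z$ with $|\mu|\le c$ and $\beta$ bounded. The $L^1$ distance from $h_{s(u)}(z)$ to this set is at least $\langle d_c\rangle$. By the Hahn–Banach theorem, this distance is the maximum of $\langle Th_s\rangle-c\langle|m|\rangle$ over concealed $T$. So equality in Eq. (15) is attained for every $c\ge0$.

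The concealed functions form a convex weak-$*$ compact set, on which $\nu(T)-c\tau(T)$ is convex and lower semicontinuous. The minimax theorem gives
$$\min_{\tau(T)\ge\tau}\nu(T)=\sup_{c\ge0}\,\min_T\,[\nu(T)+c\tau-c\tau(T)]=\sup_{c\ge0}\,[c\tau-W_{R,b}(c)] .$$
For $c\ge1$ the function $W_{R,b}$ has slope $1/2\ge\tau$, so we may restrict $c$ to $[0,1]$. ∎

### C. The worst rule

**Lemma 5.** *For $s\ne0$ we have $d_{c_*}(s)<1-c_*$. For all $s$ we have $1/2<d_{1/2}(s)\le1-c_*$.*

*Proof.* Let $0<c<1$. Since the minimizer is unique, $d_c$ is differentiable in $s$, with derivative given by Eq. (11). Suppose that $d_c'(s)=0$ at some $s>0$. Then $\mu=\beta s>0$ and $a_\pm=\bar a\mp s$, where $\bar a=1/\beta$. Equation (9) becomes $2e^{-\bar a^2/2}\cosh(\bar as)=1$. Hence Eq. (10) gives
$$\frac m2=\int_0^s\varphi-\int_{\bar a-s}^{\bar a+s}\varphi=\int_0^s\varphi(t)\left[1-\frac{\cosh\bar at}{\cosh\bar as}\right]dt>0 .$$
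The constraint on $\mu$ must therefore be active, that is, $\mu=c$. Then $a_+=(1/c-1)s$, and $a_+>s$ forces $c<1/2$.

Let $\psi(a)=\langle(z-a)_+\rangle_z$. Using $|1-x|=1-x+2(x-1)_+$, we obtain at this critical point
$$d_c(s)=\big\langle\big|1-\beta|z+s|\big|\big\rangle_z=1-c+2\beta\,[\psi(a_+)+\psi(a_-)-\psi(s)] .$$
The ratio $\psi(a)/\varphi(a)=\int_0^\infty te^{-at-t^2/2}dt$ decreases strictly in $a$. By Eq. (9) and $a_\pm>s$, the bracket is negative. Thus every critical point $s>0$ has $c<1/2$ and $d_c(s)<1-c$.

By Eqs. (13) and (5), $d_c$ starts at $1-c_*$ and tends to $1-c$ as $s\to\infty$. For $c=c_*$, a value $d_c(s)\ge1-c_*$ at some $s>0$ would produce an interior maximum at least that large, which we have excluded. For $c=1/2$ there is no critical point, so $d_{1/2}$ decreases strictly from $1-c_*$ to $1/2$. ∎

**Theorem 1.**

*(i) We have $\nu_*(b,\tau)\ge\tau/C$, with equality at $b=0$, $\tau=1/2$. Every concealed rule satisfies $\tau(T)\le C\nu(T)$. Equality holds only for $R=b=0$ and $T=T_{a_{\rm c1}}(z)$ almost everywhere.*

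*(ii) For all $0<\tau\le1/2$ we have $\nu_*(0,\tau)<\tau/2$.*

*(iii) As $\tau\to0$, the ratio $\nu_*(0,\tau)/\tau$ tends to the unique root $c_0\in(c_*,1/2)$ of*
$$w(c)\equiv\int_{-\infty}^\infty[d_c(s)+c-1]\,ds=0 .$$

*Proof.* (i) By Lemma 5, $W_{R,b}(c_*)\le0$, with equality only if $R=b=0$. Both inequalities now follow from Eqs. (4) and (15). If $\tau(T)=C\nu(T)$, then $R=b=0$ and Eq. (14) is an equality at the minimizer. This forces $T={\rm sign}[h_0(z)-z/a_{\rm c1}]=T_{a_{\rm c1}}(z)$. This rule has $\tau(T)=1/2$ and $\nu(T)=c_*/2$, so Lemma 4 gives $\nu_*(0,1/2)=c_*/2$.

(ii) Let $b=0$ and $c<1$. The quantity $\tau(T^{(c)})$ is continuous in $R$ and equals $1/2$ at $R=0$. It tends to zero as $R\to1$, since Eq. (10) gives $|m|\ge1-4H(|s|)$. Choose $R$ with $\tau(T^{(1/2)})=\tau$. By Lemma 5, $W_{R,0}(1/2)>0$, so $\nu(T^{(1/2)})<\tau/2$. Now apply Lemma 4.

(iii) The integral converges by Eq. (5). By Eqs. (12) and (14), its integrand is a maximum of nondecreasing affine functions of $c$. So $w$ is convex and nondecreasing, and $w(c_*)<0<w(1/2)$ by Lemma 5. This gives the unique root.

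With $k=\sqrt{1-R^2}/|R|$ we have
$$W_{R,0}(c)=\frac k2\int[d_c(s)+c-1]\,\varphi(ks)\,ds .$$
For $c\neq c_0$, this has the sign of $w(c)$ when $|R|$ is close to 1.

If $c<c_0$, the maximum in Eq. (4) is therefore at least $c\tau$ for such $R$. For the remaining $R$ it is at least $-W_{R,0}(0)=\nu(T^{(0)})$, which is bounded away from zero. Hence $\nu_*(0,\tau)\ge c\tau$ for small $\tau$. If $c_0<c<1$, the argument of (ii) applied to $T^{(c)}$ gives $\nu_*(0,\tau)<c\tau$ for small $\tau$. ∎

## V. PARAMETER-FREE OPTIMIZATION

The optimal modulation depends on the overlap $R$ with the best perceptron, which the student cannot measure. We replace $R$ by a prescribed value $r_t$ which rises slowly from $-1$ to $1$. Whenever $r_t$ catches up with the true overlap, the modulation is correct and pushes the overlap ahead again.

For given $b$ and $\tau$, a *run* is the dynamics (7), started from any unit vector, with

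$$r_t=-1+\frac{2t+1}p,\qquad f_t(u)=\beta_{c_t}\!\left(\frac{r_tu+b}{\sqrt{1-r_t^2}}\right),\qquad0\le t<p .\tag{16}$$

Given an accuracy $\delta$, the number $c_t\in[0,1)$ is chosen to maximize $c\tau-W_{r_t,b}(c)$ to within $\delta/4$. None of these quantities depends on the rule.

**Theorem 2.** *For every $0<\delta<1/2$ there is an on-line learner which uses $O(\delta^{-10}N)$ examples and ${\rm poly}(1/\delta)\,N\ln N$ bits, and outputs a perceptron $S$, with the following property. For every rule and all $b,\tau$ with $\epsilon_b\le\nu_*(b,\tau)-\delta$,*
$$\Pr[\epsilon_{\rm g}(S)\le\tau+\delta]\ge1-\delta .$$
*In particular, for every rule, $\epsilon_{\rm g}(S)\le C\epsilon_{\rm opt}+4\delta$ with probability at least $1-\delta$.*

*Proof.* Take grids of mesh at most $\delta/4$ for $H(b)\in(0,1)$ and for $\tau\in[0,1/2]$, the latter including $1/2$. Perform one run for each pair, all on the same examples. Use
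$$g\alpha=8/\delta^2,\qquad \alpha=\lceil A\delta^{-10}\rceil,$$
where $A$ is a large absolute constant.

By Eqs. (1) and (6) we may move $b$ and $\tau$ to grid points, raising $\tau$ by at most $\delta/4$, so that

$$\epsilon_b\le\nu_*(b,\tau)-\delta/2\le\tau-\delta/2 .\tag{17}$$

We follow this run. Let ${\bf B}$ attain $\epsilon_b$, and put $R_t={\bf B}\cdot{\bf J}_t$ and $\kappa=\delta^2/64$. By Lemma 1 and Markov's inequality, $\max_t|{\bf E}_t|\le\kappa/4$ with probability at least $1-\delta/2$. This remains true if the weights are stored to $O(\ln(N/\delta))$ bits and normalized on reading, since rounding adds a negligible amount to ${\bf E}_t$. We work on this event.

Suppose that $\epsilon^*({\bf J}_t)>\tau$ for all $t<p$. Equation (1) gives $\epsilon^*({\bf J}_t)\le\epsilon_b+\frac12\sqrt{1-R_t^2}$. Together with Eq. (17), this yields

$$\sqrt{1-R_t^2}\ge\delta\qquad(t<p).\tag{18}$$

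Consider a time with $|R_t-r_t|\le\kappa$. Write
$${\bf B}=R_t{\bf J}_t+\sqrt{1-R_t^2}\,{\bf e},\qquad{\bf B}'=r_t{\bf J}_t+\sqrt{1-r_t^2}\,{\bf e}.$$
Then $|{\bf B}-{\bf B}'|\le2\sqrt\kappa$, so $\epsilon_{\rm g}(S_{{\bf B}',b})\le\nu_*(b,\tau)-3\delta/8$. Apply Lemma 2 to ${\bf B}'$ with the minimizers of Lemma 3. It gives
$${\bf e}\cdot{\bf G}_t\ge2\,[c_t\tau-W_{r_t,b}(c_t)-\epsilon_{\rm g}(S_{{\bf B}',b})]\ge\delta/4 .$$
By Eq. (18), $(g/N){\bf B}\cdot{\bf G}_t\ge g\delta^2/(4N)=2/p$.

Now put $\Delta_t=R_t-r_t-{\bf B}\cdot{\bf E}_t$. Its increment is $(g/N){\bf B}\cdot{\bf G}_t-2/p$. We have just shown that the increment is nonnegative whenever $|\Delta_t|\le\kappa/2$. For large $A$ it is always at least $-\kappa/2$, and $\Delta_0\ge-1/p\ge-\kappa/4$. By induction, $\Delta_t\ge-\kappa/2$ for all $t<p$. Then $R_{p-1}\ge1-\kappa$, contradicting Eq. (18). So $\epsilon^*({\bf J}_t)\le\tau$ at some time.

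It remains to select such a student. Since
$$|{\bf J}_t-{\bf J}_{t'}|\le2g|t-t'|/N+\kappa/2,$$
we can store $O(\delta^{-3})$ equally spaced vectors from each run so that one is within $\delta/2$ of the good ${\bf J}_t$. Combine each stored vector with both signs and every grid threshold, and add the two constant classifiers. By Eq. (1), one candidate has error at most $\tau+\delta/2$.

Count the errors of all candidates on $O(\delta^{-2}\ln(1/\delta))$ further examples, and output the best. By Hoeffding's inequality this loses at most $\delta/4$, with probability at least $1-\delta/2$. Including the rounding of $\tau$, the total loss is at most $\delta$.

For the last statement, choose $b$ with $\epsilon_b\le\epsilon_{\rm opt}+\delta/4$ and put $\tau=C(\epsilon_b+\delta)$. If $\tau\le1/2$, apply Theorem 1(i). Otherwise one of the constant candidates already has error less than $\tau$. ∎

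## VI. LIMITS OF LEARNING

### A. On-line case

A concealed rule gives no drift along ${\bf e}$ under any Hebbian modulation. We now show that no other use of subquadratic memory helps.

In this subsection the input is $(u,{\bf x})\in\mathbb R^{1+N}$. The label has conditional mean $T(u,{\bf e}\cdot{\bf x})$, where ${\bf e}$ is drawn once from the uniform measure $\sigma$ on the unit sphere of $\mathbb R^N$. The learner may know $T$. The weight vector $(R,\sqrt{1-R^2}\,{\bf e})$ shows that $\epsilon_b\le\nu(T)$.

**Theorem 3.** *Let $T$ be concealed, with $\sup_u|m(u)|<1$. For any on-line learners with $O(N)$ examples and $M=o(N^2)$ bits, and any $\xi>0$, the output $f$ satisfies*
$$\Pr[\epsilon_{\rm g}(f)\le\tau(T)-\xi]\to0\qquad(N\to\infty).$$
*Consequently, if $\nu>\nu_*(b,\tau)$, rules with $\epsilon_b\le\nu$ force the error $\tau-o(1)$. The teacher $T_{a_{\rm c1}}$, for which $\epsilon_0\le1/(2C)$, forces the error $1/2-o(1)$.*

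For the first consequence, take $T$ from Lemma 4 and multiply it by a constant slightly less than one. This ensures $\sup|m|<1$, changes $\nu(T)$ slightly and does not decrease $\tau(T)$. For the second, note that $T_{a_{\rm c1}}$ has $m=0$.

Let $Q$ be the law of examples whose label has conditional mean $m(u)$. Under $Q$, the vector ${\bf x}$ is independent of $(u,y)$. The likelihood ratio of one example is
$$L_{\bf e}=\frac{1+yT(u,{\bf e}\cdot{\bf x})}{1+ym(u)}\le\Lambda\equiv\frac2{1-\sup|m|},\qquad\mathbb E_Q[L_{\bf e}\mid u,y]=1 .$$
The Hermite expansion of $T-m$ in $z$ starts at degree two or higher. With $q={\bf e}\cdot{\bf e}'$, this gives

$${\rm Cov}[T(u,{\bf e}\cdot{\bf x}),T(u,{\bf e}'\cdot{\bf x})\mid u]\le q^2[1-m(u)^2],\qquad\mathbb E_Q[L_{\bf e}L_{{\bf e}'}]\le1+q^2 .\tag{19}$$

Let $X$ be a block of $n\le N/4$ examples, and let $\pi_X(d{\bf e})=\sigma(d{\bf e})\prod_iL_{\bf e}(u_i,{\bf x}_i,y_i)$. The joint law of ${\bf e}$ and $X$ is $\pi_X(d{\bf e})Q(dX)$. Under $\sigma$ the density of $q$ is $O(\sqrt N)e^{-Nq^2/2}$. Hence, for $q_0\ge0$,

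$$\mathbb E_Q\,\pi_X^{\otimes2}\{|q|\ge q_0\}\le O(\sqrt N)\,e^{-Nq_0^2/4}.\tag{20}$$

**Lemma 6.** *For every $\delta>0$ there is $\gamma>0$ such that the following holds for large $N$. For any $2^M$ sets $\mathcal A_j$ with $\sigma(\mathcal A_j)\le e^{-\delta N}$, and any function $j(X)$,*
$$\Pr[{\bf e}\in\mathcal A_{j(X)}]\le e^{-\gamma N}.$$

*Proof.* We may assume $M\ge1$. Put
$$K=\lceil\sqrt M\rceil=o(N),\quad\rho=\min\Big(\frac\delta{8\Lambda},\frac12\Big),\quad q_0=\frac{\rho^2}8,\quad\gamma_0=\min\Big(\frac{q_0^2}{20},\frac\delta4\Big).$$
Let $\mathsf X$ be the matrix with rows ${\bf x}_i$. Call $X$ *regular* if $\|\mathsf X\|\le3\sqrt N$ and $\pi_X^{\otimes2}\{|q|\ge q_0\}\le e^{-Nq_0^2/8}$. By Eq. (20) and the standard tail bound for the norm of a Gaussian matrix, irregular blocks have exponentially small $Q$-probability.

*Step 1. A regular block puts little mass near any subspace of dimension at most $K$.* Consider a cap $\{{\bf e}\cdot{\bf v}\ge\rho/2\}$ with $|{\bf v}|=1$. Two independent draws from any probability measure on it have mean overlap at least $2q_0$. They therefore have $q\ge q_0$ with probability at least $q_0$. It follows that the cap has $\pi_X$-mass at most $q_0^{-1/2}e^{-Nq_0^2/16}$.

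By a $1/2$-net, the vectors whose projection on the subspace has length at least $\rho$ are covered by $5^K$ such caps. Their mass is at most $e^{-\gamma_0N}$ for large $N$.

*Step 2. Nearly orthogonal directions have a small joint moment.* Let ${\bf v}_l$ be the projection of ${\bf e}_l$ on the span of ${\bf e}_1,\dots,{\bf e}_{l-1}$. Call $({\bf e}_1,\dots,{\bf e}_K)$ *spread* if all $|{\bf v}_l|<\rho$, and fix such a sequence.

Under $Q$, condition on all $u_i,y_i$ and on all ${\bf e}_k\cdot{\bf x}_i$ with $k<l$. The fields ${\bf e}_l\cdot{\bf x}_i$ are then independent Gaussians with means ${\bf v}_l\cdot{\bf x}_i$ and variance $1-|{\bf v}_l|^2$. Each is within total variation distance $|{\bf v}_l\cdot{\bf x}_i|+\rho$ of a standard Gaussian. So the conditional mean of $\prod_iL_{{\bf e}_l}$ is at most
$$\exp[\Lambda(\sqrt n\,|\mathsf X{\bf v}_l|+n\rho)].$$

This is at most $e^{2\Lambda\rho N}$ on the event $|\mathsf X{\bf v}_l|\le3\rho\sqrt N$. That event is determined by the conditioning and contains all regular blocks. Integrating successively over $l=K,\dots,1$, we obtain
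$$\mathbb E_Q\Big[{\bf 1}_{\rm regular}\prod_l\prod_iL_{{\bf e}_l}\Big]\le e^{\delta NK/4}.$$

*Step 3. Union bound.* Suppose that $X$ is regular and $\pi_X(\mathcal A_j)>2e^{-\gamma_0N}$. Choosing the ${\bf e}_l$ one at a time and using Step 1, we see that the spread sequences in $\mathcal A_j^K$ have $\pi_X^{\otimes K}$-mass at least $e^{-\gamma_0NK}$. By Step 2 and Markov's inequality, this event has $Q$-probability at most
$$e^{\gamma_0NK}\,\sigma(\mathcal A_j)^K\,e^{\delta NK/4}\le e^{-\delta NK/2}.$$

Since $2^M\le e^{K^2}$ and $K=o(N)$, we can sum over $j$. Thus the event $\mathcal F=\{\max_j\pi_X(\mathcal A_j)>2e^{-\gamma_0N}\}$ has exponentially small $Q$-probability. By the Cauchy–Schwarz inequality and Eq. (20) with $q_0=0$,
$$\Pr[{\bf e}\in\mathcal A_{j(X)}]=\mathbb E_Q\,\pi_X(\mathcal A_{j(X)})\le2e^{-\gamma_0N}+O(N^{1/4})\,Q(\mathcal F)^{1/2}.\qquad∎$$

*Proof of Theorem 3.* All estimates below are uniform over deterministic learners, so we may fix the seed. Split the examples into a bounded number of blocks of size at most $N/4$. Let $\omega_i$ be the state after block $i$.

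Let $k^i_{\bf e}(\omega,\omega')$ be the transition probability over block $i$, and let $\bar k^i$ be its $\sigma$-average. Put
$$\ell_i=\frac{k^i_{\bf e}(\omega_{i-1},\omega_i)}{\bar k^i(\omega_{i-1},\omega_i)} .$$
Take as reference the law under which ${\bf e}$ is uniform and independent of a Markov chain with kernels $\bar k^i$. The true law of $({\bf e},\omega_1,\dots,\omega_i)$ has density $\ell_1\cdots\ell_i$ with respect to it. We claim that

$$\Pr[\ell_1\cdots\ell_i>e^{\delta N}]\to0\qquad\text{for every }\delta>0.\tag{21}$$

This is trivial for $i=0$. Assume it for $i-1$, and fix the value of $\omega_{i-1}$. The sets $\{{\bf e}:\ell_i>e^{\delta N/2}\}$, indexed by $\omega_i$, have $\sigma$-measure at most $e^{-\delta N/2}$. Let $\gamma$ be given by Lemma 6 for $\delta/2$, and put $\gamma'=\min(\gamma,\delta)/2$. Changing measure on the first $i-1$ blocks gives
$$\Pr[\ell_1\cdots\ell_{i-1}\le e^{\gamma'N},\ \ell_i>e^{\delta N/2}]\le e^{\gamma'N}e^{-\gamma N}\to0 .$$
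Together with the induction hypothesis for $\gamma'$, this proves Eq. (21).

For a fixed classifier $f$, let $\mathcal B_f$ be the set of ${\bf e}$ with $\langle f\,(T-m)\rangle\ge\xi$. Outside this set, $\epsilon_{\rm g}(f)\ge\tau(T)-\xi/2$. If $\sigma(\mathcal B_f)>0$, average the defining inequality over ${\bf e}\in\mathcal B_f$. The Cauchy–Schwarz inequality and Eq. (19) give
$$\xi^2\le\mathbb E[q^2\mid{\bf e},{\bf e}'\in\mathcal B_f]\le\frac{\xi^2}2+\frac{O(\sqrt N)\,e^{-N\xi^2/4}}{\sigma(\mathcal B_f)} .$$
So $\sigma(\mathcal B_f)\le e^{-N\xi^2/5}$ for large $N$. Under the reference law the output $f$ is independent of ${\bf e}$. Equation (21) with $\delta=\xi^2/10$ therefore shows that $\Pr[{\bf e}\in\mathcal B_f]\to0$. ∎

Reference [1] found that the optimized AdaTron converges to the best error even at $a=a_{\rm c1}$. That calculation concerns the neighborhood of $R=1$. Theorem 3 shows that no on-line learner with $o(N^2)$ bits reaches this neighborhood at finite $\alpha$ without prior knowledge of the teacher's direction.

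### B. Off-line case

By Theorems 1(ii) and 3, for each $0<\nu\le1/4$ the rules with $\epsilon_0\le\nu$ force an on-line error of at least $2\nu-o(1)$. For weak noise, an efficient learner with more memory does better.

**Theorem 4.** *For each sufficiently small $\nu>0$ there is a polynomial-time algorithm using $O(N)$ examples and $O(N^2)$ stored numbers with the following property. On every rule with $\epsilon_0\le\nu$, it outputs a perceptron of error at most $1.96\,\nu$ with probability at least $0.99$.*

*Proof.* We use quadratic polynomials in Lemma 2, with $c=1/2$ and $b=0$. For $|s|<1$ let $P_s=\mu_{1/2}(s)+\beta_{1/2}(s)z$. For $s\ge1$ let $P_s(z)=1-(1-z)^2/4$ and $P_{-s}(z)=-P_s(-z)$. The means are nondecreasing and lie in $[-1/2,1/2]$.

For $|s|<1$, Lemma 5 gives $\langle|h_s-P_s|\rangle_z\le1/2+0.022$. For $s\ge1$, put $r=(1-z)^2/8$. This has mean $1/4$, is at least $1/2$ for $z\le-1$, and exceeds $1$ for $z\le-2$. Hence
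$$\langle|h_s-P_s|\rangle_z=\tfrac12-2\big\langle(2\min(r,1)-1){\bf 1}_{z<-s}\big\rangle_z\le\tfrac12-2H(\max(s,2)).$$
These bounds on the excess over $1/2$ have integral $0.044-4[\varphi(2)-H(2)]<-0.08$ over $s$. For $R=\cos\theta$ with small $\theta>0$, dominated convergence therefore gives

$$\langle|h_s-P_s|\rangle\le\tfrac12-0.03\,\theta .\tag{22}$$

Let ${\bf B}$ attain $\epsilon_0$. Theorem 2, with small $\delta$, supplies a perceptron of error at most $3\nu$. Let ${\bf J}$ be its weight vector. No function of ${\bf J}\cdot{\bf x}$ predicts $S_{{\bf B},0}$ with error below $\theta/\pi$, where $\theta$ is the angle from ${\bf B}$ to the nearer of $\pm{\bf J}$. Trying both signs, we may assume that ${\bf J}$ makes an angle $\theta\le4\pi\nu$ with ${\bf B}$.

Suppose that $\epsilon^*({\bf J})>1.95\nu$. Equation (1) gives $\theta\ge0.95\pi\nu$. Put $\xi=10^{-3}\nu$, and let $\theta'$ be the multiple of $\xi$ nearest to $\theta$. Apply Lemma 2 and Eq. (22) to ${\bf B}'=\cos\theta'\,{\bf J}+\sin\theta'\,{\bf e}$, with ${\bf e}$ as in Sec. III.

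Write $P_s=\mu(s)+\beta(s)z+\lambda(s)(z^2-1)$, and let $\Pi$ be the projection orthogonal to ${\bf J}$. The result is
$${\bf e}\cdot{\bf G}+{\bf e}^{\sf T}\mathsf A{\bf e}\ge0.03\,\nu,$$
where
$${\bf G}=\langle y\beta(s)\Pi{\bf x}\rangle,\qquad\mathsf A=\langle y\lambda(s)\,\Pi({\bf x}{\bf x}^{\sf T}-I)\Pi\rangle .$$
Here $|{\bf G}|\le2$. Since $|\lambda|\le1/4$, Bessel's inequality bounds the Frobenius norm of $\mathsf A$ by $1/2$.

By Bernstein's inequality and a net of the sphere, $O(N/\xi^2)$ fresh examples estimate ${\bf G}$ and $\mathsf A$ to within $\xi$, in Euclidean and operator norm respectively. The failure probability can be made an arbitrarily small constant.

Let $V$ be spanned by the estimate of ${\bf G}$ and by those eigenvectors of the estimate of $\mathsf A$ whose eigenvalues exceed $2\xi$ in modulus. Weyl's inequality gives $\dim V\le1+\xi^{-2}$. The projection ${\bf e}_V$ of ${\bf e}$ on $V$ satisfies $0.03\nu\le4|{\bf e}_V|+4\xi$. So, in any orthonormal basis of $V$, some vector or its negative has overlap with ${\bf e}$ at least a positive constant depending only on $\nu$.

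Since $\sin\theta\ge\nu$, rotating ${\bf J}$ toward that vector by a small fixed angle raises ${\bf B}\cdot{\bf J}$ by a positive constant. We try all grid values of $\theta'$ and all signed basis vectors, and repeat. The search tree has degree and depth bounded in terms of $\nu$, and it must contain a vector with $\epsilon^*({\bf J})\le1.95\nu$. Selecting among its vectors as in Theorem 2 completes the proof. ∎

## VII. CONCLUSION

We have determined what on-line learning can guarantee for arbitrary rules on Gaussian inputs. The function $\nu_*(b,\tau)$ of Eq. (4) is a sharp threshold. Below it, the error $\tau$ is reached by running finitely many Hebbian students and keeping the best. Above it, no learner with $o(N^2)$ bits can guarantee less than $\tau$ at any finite $\alpha$. Classifiers more complicated than a perceptron bring no advantage in the worst case.

For threshold-free comparison perceptrons, the optimal ratio exceeds $2$ at every noise level up to $2H(a_{\rm c1})\simeq0.239$. There it reaches its maximum $C\simeq2.092$. Every rule with $\epsilon_{\rm opt}$ a fixed amount below this level can be learned on-line better than by guessing, and the reversed wedge shows that the level cannot be raised.

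Theorem 4 shows that quadratic memory improves the guarantee for weak noise. It probably does not improve the constant $C$ for efficient algorithms. The first two Hermite coefficients of $T_{a_{\rm c1}}$ vanish, so the statistical query and low-degree bounds of Ref. [17] suggest that such algorithms need about $N^{3/2}$ examples for this rule. This is evidence rather than proof.

Three restrictions remain. Our student has an adjustable threshold, and we have not shown that a threshold-free student attains $C$. The power $\delta^{-10}$ has not been optimized, so the optimal worst-case learning curve at finite $\alpha$ is not determined here. Finally, the lower bound concerns $O(N)$ examples only.

## REFERENCES

[1] J. Inoue and H. Nishimori, *On-line AdaTron learning of unlearnable rules*, arXiv:cond-mat/9703019.

[2] J. Inoue, H. Nishimori and Y. Kabashima, *On-line learning of non-monotonic rules by simple perceptron*, arXiv:cond-mat/9703020.

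[3] A. Kalai, A. Klivans, Y. Mansour and R. Servedio, *Agnostically learning halfspaces*, SIAM J. Comput. **37**, 1777 (2008).

[4] P. Awasthi, M.-F. Balcan and P. Long, *The power of localization for efficiently learning linear separators with noise*, J. ACM **63** (2017).

[5] I. Diakonikolas, D. Kane and A. Stewart, *Learning geometric concepts with nasty noise*, STOC (2018).

[6] I. Diakonikolas, V. Kontonis, C. Tzamos and N. Zarifis, *Learning general halfspaces with adversarial label noise via online gradient descent*, ICML (2022).

[7] A. Daniely, *A PTAS for agnostically learning halfspaces*, arXiv:1410.7050.

[8] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos and N. Zarifis, *Agnostic proper learning of halfspaces under Gaussian marginals*, arXiv:2102.05629.

[9] *A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs*, arXiv:2612.46328, Theorem 5.3.

[10] I. Diakonikolas, D. Kane, T. Pittas and N. Zarifis, *The optimality of polynomial regression for agnostic learning under Gaussian marginals*, arXiv:2102.04401.

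[11] I. Diakonikolas, G. Iakovidis, D. Kane and N. Zarifis, *Robust learning of multi-index models via iterative subspace approximation*, arXiv:2502.09525.

[12] O. Kinouchi and N. Caticha, *Optimal generalization in perceptrons*, J. Phys. A **25**, 6243 (1992).

[13] R. Raz, *A time-space lower bound for a large class of learning problems*, FOCS (2017).

[14] V. Sharan, A. Sidford and G. Valiant, *Memory-sample tradeoffs for linear regression with small error*, STOC (2019).

[15] R. Dudeja and D. Hsu, *Statistical-computational trade-offs in tensor PCA and related problems via communication complexity*, arXiv:2204.07526.

[16] A. Pensia, D. Gupta, K. A. Verchand, V. Sharan and A. Vedantam, *Memory-sample tradeoffs in high-dimensional statistics*, arXiv:2612.42591.

[17] A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna, *Computational-statistical gaps in Gaussian single-index models*, arXiv:2403.05529.
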